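# Ease-controlled Random Reshuffling can converge to strict saddle points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limit points of CMA and NMCMA, the ease-controlled Random Reshuffling algorithms of Seccia, Coppola, Liuzzi and Palagi. Plain Random Reshuffling almost surely avoids strict saddle points, and we ask whether the control preserves this property. It does not. For every reduction factor of the learning rate and a suitable expansion factor in the linesearch, we construct an open set of smooth problems with an attracting nondegenerate saddle. It attracts an open set of starting points, at a linear rate and for every sequence of permutations. Hence randomizing the starting point and the order, and slightly perturbing the initial stepsize and the problem, does not restore avoidance. The reason is that a linesearch along the biased epoch direction can act as a stabilizing feedback. With components that only have Lipschitz gradients, we also obtain convergence to a saddle for the parameters used in the original experiments.

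## 1 Introduction

We are concerned with the problem

$$\min_{w\in\mathbb R^n} f(w)=\sum_{p=1}^P f_p(w),$$

with smooth non-convex components. An epoch of the Incremental Gradient (IG) or Random Reshuffling (RR) method takes one gradient step on each component, in a fixed or a random order. Seccia et al. [1] supervise the epochs by a watchdog test and an extrapolating derivative-free linesearch. They prove that their two algorithms, CMA and NMCMA, have a stationary limit point. One of their motivations for mini-batch iterations is the possibility of escaping saddle points. It is therefore natural to ask whether the controlled methods avoid *strict saddles*, the stationary points at which the Hessian has a negative eigenvalue.

The known results suggest that they should. Gradient descent avoids strict saddles from almost every starting point, with constant [2] or preset vanishing [3] stepsizes. Stochastic approximation avoids them when the noise excites an unstable direction [4]. For RR, Beneventano [5] showed that the bias of an epoch drives the iterates away from a saddle if it has an unstable component. Qiu, Ma, Milzarek and Zhang [6] then proved almost sure avoidance for RR with small preset stepsizes that are square summable but not summable.

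Less is known when the stepsize depends on the iterate. Muşat and Boumal [7] prove avoidance, for almost every initial stepsize, for an Armijo rule modified so that the steps of a convergent run become constant. They point out that the stable manifold argument does not cover steps that keep switching.

Several negative examples are also known. For exceptional stepsizes, a gradient step can collapse an open set onto a saddle [7, Remarks 6 and 12]. SGD with a constant learning rate can converge to a local maximizer [8]. Saddles of objectives that are not twice differentiable can attract sets of positive measure [9]. Our main example has a different cause. Its components are smooth, its learning rate tends to zero, and it persists under all small $C^2$ perturbations. To our knowledge, no such example was known for a reshuffling method.

The construction draws on two existing ideas. One is the expansion of an epoch into a gradient and a bias [10, 11]. The other is the stabilization of an unstable linear system by quantized feedback [12, 13]. Here the feedback law is fixed by the algorithm, and we design the system that it stabilizes.

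## 2 Assumptions and summary of contributions

The analysis in [1] uses the following hypotheses.

**Assumption 1.** The sublevel sets of $f$ are compact.

**Assumption 2.** Every $\nabla f_p$ is Lipschitz continuous.

Given $w$, a stepsize $\zeta$ and a permutation $\pi$, an epoch computes

$$\tilde w_0=w,\qquad \tilde w_i=\tilde w_{i-1}-\zeta\nabla f_{\pi_i}(\tilde w_{i-1}),\qquad d_\pi(w,\zeta)=-\sum_{i=1}^P\nabla f_{\pi_i}(\tilde w_{i-1}).$$

The algorithms have parameters $\zeta^0,\tau>0$, $\theta,\delta,\gamma\in(0,1)$ and a memory $M$. Put $\iota=1$ and $M=0$ for CMA, and $\iota=2$ for NMCMA. At iteration $k$, let

$$d^k=d_{\pi^k}(w^k,\zeta^k),\qquad \tilde w^k=w^k+\zeta^kd^k,\qquad R^k=\max_{0\le j\le\min\{k,M\}}f(w^{k-j}).$$

The step $\alpha^k$ is chosen as follows. A *cut* sets $\zeta^{k+1}=\theta\zeta^k$; without a cut, $\zeta^{k+1}=\zeta^k$.

1. *Watchdog.* Take $\alpha^k=\zeta^k$ if $R^k-f(\tilde w^k)$ is at least $\gamma\zeta^k$ (CMA) or $\gamma\zeta^k\max\{1,\|d^k\|\}$ (NMCMA).
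2. Otherwise, if $\|d^k\|\le\tau\zeta^k$, take $\alpha^k=0$ and cut.
3. *Linesearch.* Otherwise set $t=\zeta^k$. If $f(w^k+td^k)>R^k-\gamma t^\iota\|d^k\|^2$, take $\alpha^k=0$. If not, replace $t$ by $t/\delta$ as long as
$$f(w^k+(t/\delta)d^k)\le\min\{R^k-\gamma(t/\delta)^\iota\|d^k\|^2,\ f(w^k+td^k)\},$$
and take $\alpha^k=t$. In either case, cut if $(\alpha^k)^\iota\|d^k\|^2\le\tau\zeta^k$.

CMA then replaces $\alpha^k=0$ by $\zeta^k$ if $f(\tilde w^k)\le f(w^0)$. Finally $w^{k+1}=w^k+\alpha^kd^k$. CMA also permits any better point, but we use this update, as do the experiments in [1].

We use two conditions on the parameters. The first is in force throughout.

**Assumption 3.** $\theta=\delta^r$ for an integer $r\ge1$. For CMA, $\gamma<1/2$.

**Assumption 4.** $1-\delta<\frac49\theta^{10}$.

Assumption 3 places all trial steps on one geometric grid, as happens in [1], where $\theta=\delta=1/2$ and $\gamma=10^{-6}$. Assumption 4 holds whenever $\theta=\delta\ge0.88$. It also holds for every $\theta\in(0,1)$ and $\delta=\theta^{1/r}$ with $r$ large. There is no restriction on $\zeta^0$, $\tau$ or $M$.

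For each of the two algorithms, with $n=3$ and any $P\ge2$, we prove the following.

- Under Assumptions 3 and 4, a nonempty open condition on the first two derivatives of the components at a saddle makes it attract an open set (Proposition 6).
- On an open set of problems satisfying Assumptions 1 and 2, the saddle attracts any prescribed bounded set (Proposition 7).
- Assumption 4 can be dropped if the components only need Lipschitz gradients, with $f$ still smooth. We then lose openness in the problem (Proposition 8).

Section 3 derives a local model for both algorithms, and Section 4 proves these results. Section 5 compares with the uncontrolled and full batch methods. Section 6 concludes, and the Appendix contains two elementary proofs.

## 3 A common local model and its basic properties

At distance $O(\zeta)$ from a stationary point, the bias of an epoch is as large as the gradient.

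**Lemma 1.** *Let the components be $C^2$ near a stationary point $w^*$ of $f$, and put*

$$b_\pi=\sum_{i<j}\nabla^2f_{\pi_j}(w^*)\nabla f_{\pi_i}(w^*).$$

*Uniformly for $u$ in a bounded set,*

$$d_\pi(w^*+\zeta u,\zeta)/\zeta=-\nabla^2f(w^*)u+b_\pi+O(\zeta+\mathrm{osc}_\zeta).$$

*Here $\mathrm{osc}_\zeta$ is the largest oscillation of the component Hessians on a ball of radius $O(\zeta)$ about $w^*$. The constants depend only on $P$, the bounded set, and local bounds on the first two derivatives.*

The proof is in the Appendix. The lemma suggests using the variable $u=(w-w^*)/\zeta$.

A *model* consists of a symmetric matrix $H$ and an affine map $e(u)$. They represent the rescaled Hessian and the rescaled direction $-d$. Put $\gamma_0=\gamma$ for CMA and $\gamma_0=0$ for NMCMA, and define

$$g=u^THe,\qquad h=e^THe,\qquad G=g-\gamma_0\|e\|^2.$$

On the open set $\Omega=\{u:h>0,\ G>0\}$, let

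$$A(u)=\frac1h\min\Big\{\frac{2g}{1+\delta},\,2G\Big\}.$$

Write $\mathcal G=\{\delta^j:j\in\mathbb Z\}$. An *$\varepsilon$-step* leads from $u\in\Omega$ to any $u'$ such that, for some $\alpha\in\mathcal G$,

$$\delta(1-\varepsilon)A(u)\le\alpha\le(1+\varepsilon)A(u),\qquad \|\theta u'-(u-\alpha e(u))\|\le\varepsilon. \tag{1}$$

The step is *exact* if $\varepsilon=0$. A *trap of period $N$* is a nonempty compact set $U\subset\Omega$ such that every chain of exact steps from $U$ stays in $\Omega$ and lies in the interior of $U$ after $N$ steps.

**Lemma 2.** *If a model has a trap, there are $\varepsilon\in(0,1)$ and a compact $C\subset\Omega$ with nonempty interior such that every $\varepsilon$-step from $C$ ends in $C$. The set $C$ can be taken inside any neighbourhood of the set visited by exact chains from the trap.*

*Proof.* Let $U_j$ be the set reached from $U$ in $j$ exact steps. On a compact subset of $\Omega$, only finitely many $\alpha$ satisfy (1) with $\varepsilon\le1/2$, and (1) is a closed condition. So every $U_j$ is compact.

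For the same reason, if $u_i\to u\in U_j$ and $\varepsilon_i\to0$, the endpoints of $\varepsilon_i$-steps from $u_i$ are bounded and accumulate only in $U_{j+1}$. Hence, for each neighbourhood $V$ of $U_{j+1}$, there are $\varepsilon>0$ and an arbitrarily small compact neighbourhood $C_j\subset\Omega$ of $U_j$ whose $\varepsilon$-steps end in $V$.

Apply this for $j=N-1$ with $V=U$, and then for $j=N-2,\dots,0$ with $V=C_{j+1}$. Take $C=\bigcup_jC_j$ and the smallest $\varepsilon$. ∎

We next show that the algorithms follow the model.

**Proposition 3.** *Let $C$ be as in Lemma 2. There are $\eta>0$ and $s_0\ge1$, independent of $\zeta^0$, with the following property. Suppose that $s\ge s_0$, $s\zeta^0\in\mathcal G$ and $\nabla f(w^*)=0$. Suppose also that, for some $\omega>0$,*

$$\|\nabla^2f(w)/s-H\|\le\eta,\qquad \Big\|\frac{d_\pi(w^*+\zeta u,\zeta)}{s\zeta}+e(u)\Big\|\le\eta \tag{2}$$

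*for all $\|w-w^*\|\le\omega$, $u\in C$, permutations $\pi$, and stepsizes $\zeta=\zeta^0\theta^j\le\omega$.*

*Then there is $\bar\zeta>0$, depending on the problem only through $\omega$ and an upper bound on $s$, such that the following holds. If at some iteration $k$*

$$\zeta^k\le\bar\zeta,\qquad w^{k-j}\in w^*+\zeta^kC\quad(0\le j\le\min\{k,M\}), \tag{3}$$

*then, for all $i\ge k$ and every choice of permutations,*

$$\zeta^{i+1}=\theta\zeta^i,\qquad w^i\in w^*+\zeta^iC,\qquad f(w^{i+1})<f(w^i).$$

*In particular, $\|w^i-w^*\|=\Theta(\theta^i)$.*

*Proof.* On $C$ we have $h>0$ and hence $e\ne0$. Choose $s_0$ so that, on $C$,

$$s_0\|e\|>2\tau,\qquad \gamma\|e\|^2/s_0\le\delta h/2. \tag{4}$$

We argue by induction. Consider an iteration at $w=w^*+\zeta u$ with $u\in C$, and put $\hat e=-d/(s\zeta)$.

The trial point and the iterates defining the reference value are within $O(\theta^{-M}\zeta)$ of $w^*$. Their values are therefore $f(w^*)+O(\zeta^2)$, and the watchdog test fails for small $\zeta$. For small $\eta$, (4) gives $\|d\|\ge s\zeta\|e\|/2>\tau\zeta$. So the linesearch is called.

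Write its trial steps as $t=\alpha/s$. By Assumption 3, $\alpha$ runs upwards through $\mathcal G$, starting at $s\zeta$. For $0<\alpha\le\bar\alpha:=2\max_CA/\delta$, (2) gives

$$\psi(\alpha):=\frac{f(w+\alpha d/s)-f(w)}{s\zeta^2\alpha}=-\int_0^1\frac{\nabla f(w^*+\zeta(u-z\alpha\hat e))^T\hat e}{s\zeta}\,dz=-g+\frac{\alpha h}2+O(\eta),$$

with a constant independent of $s$ and $\zeta$. The tests at $\alpha$ now read as follows.

- The comparison with the preceding trial step is $\psi(\alpha)\le\delta\psi(\delta\alpha)$, that is, $-g+(1+\delta)\alpha h/2+O(\eta)\le0$.
- The sufficient decrease test of CMA is $-G+\alpha h/2+O(\eta)\le0$.
- The sufficient decrease test of NMCMA holds whenever $\psi(\alpha)+\gamma\alpha\|\hat e\|^2/s\le0$. By (4), this expression is at most $-g+(1+\delta)\alpha h/2+O(\eta)$.

Take $\eta$ so that these errors are smaller than $\varepsilon\min_CG$. Then every $\alpha\le(1-\varepsilon)A(u)$ passes the tests, and every $\alpha\in[(1+\varepsilon)A(u),\bar\alpha]$ fails one. For small $\zeta$ the search starts in the first range, so its output satisfies the first condition in (1). It strictly decreases $f$, because the first trial does so and later accepted trials are no worse.

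Since $(\alpha/s)^\iota\|d\|^2=O(\zeta^2)\le\tau\zeta$, there is a cut. The new rescaled point is $u'=(u-\alpha\hat e)/\theta$. This is an $\varepsilon$-step once $\bar\alpha\eta\le\varepsilon$, so $u'\in C$.

The final assertion holds because $C$ is compact and $0\notin\Omega$. ∎

## 4 Convergence to a strict saddle point

It remains to find a trap with $H$ indefinite and to realize it by a finite sum.

### 4.1 Construction of a trap

We use three coordinates. The first supplies the decrease of $f$, the second has very large curvature, and the third is unstable. A period consists of five steps.

In the first step, the direction is barely acceptable, so the steplength measures the error in the unstable coordinate. This step excites the second coordinate, which then determines the curvature along the next direction. As a result, the second steplength is roughly proportional to the inverse square of the first, and it corrects the error. The remaining three steps reset the first two coordinates.

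The correction is quantified by the next lemma, proved in the Appendix.

**Lemma 4.** *Under Assumption 4, there are a compact interval $I\subset(0,\infty)$ and a number $0<\Delta<\theta^5|I|$ such that*

$$\frac32\le x+\frac{z}{2x^2}\le\frac32+\Delta\qquad\text{for all }x\in I,\ z\in[1,\delta^{-3}].$$

**Proposition 5.** *Under Assumption 4, there are $\lambda,c>0$ and $b\in\mathbb R^3$ such that the model $H=\operatorname{diag}(1,\lambda,-c)$, $e(u)=Hu-b$ has a trap of period five.*

*Proof.* Let $\sigma\in\mathcal G$ be small, and put

$$\lambda=\sigma^{-6}+S,\qquad b=\Big(1,\ \frac{\theta\beta\sigma^3}{1-\theta},\ q\Big).$$

All constants except $q$ will be fixed before $\sigma\to0$. We use $e=(y,t,-qv)$ as coordinates in place of $u$. An exact step of length $\alpha$ gives

$$y'=\frac{(1-\alpha)y+1-\theta}{\theta},\qquad t'=\frac{(1-\alpha\lambda)t}{\theta}+\beta\sigma^3,\qquad v'=\frac{(1+\alpha c)v-1+\theta}{\theta}. \tag{5}$$

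Moreover,

$$g=g^\circ+t^2+b_2t,\qquad G=G^\circ+(1-\gamma_0)t^2+b_2t,\qquad h=h^\circ+\lambda t^2,$$

where

$$\begin{aligned}
g^\circ&=y+y^2-q^2v(1-v),\\
G^\circ&=y+(1-\gamma_0)y^2-q^2v(1-v+\gamma_0v),\\
h^\circ&=y^2-cq^2v^2.
\end{aligned}$$

*A reference cycle.* With steplengths $0,0,0,1,0$, the recursions for $y$ and $v$ have a periodic orbit whose first four points are

$$y_j=\theta^{-j-2}-1,\qquad v_j=1-\frac{c\,\theta^{3-j}}{1+c-\theta^5}\in(0,1),\qquad j=0,1,2,3.$$

Let $\bar q>0$ be the value of $q$ for which $G^\circ(y_0,v_0)=0$. Write $g_j^\circ,G_j^\circ,h_j^\circ$ for the values at $(y_j,v_j)$ with $q=\bar q$, and set

$$Q_j=\min\{2g_j^\circ/(1+\delta),\ 2G_j^\circ\}.$$

We claim that, for small $c>0$,

$$\kappa:=\partial_vG^\circ(y_0,v_0)>0,\qquad Q_1>0,\qquad Q_3>\max\{0,h_3^\circ\}. \tag{6}$$

First, $\kappa=\bar q^2(2(1-\gamma_0)v_0-1)$. This is positive for small $c$, since $v_0\to1$ and $\gamma_0<1/2$.

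Next, for $j=1,2,3$ we have $y_j>\theta^{-j}y_0$, $1-v_j=\theta^{-j}(1-v_0)$ and $v_j<v_0$. Hence $g_j^\circ\ge G_j^\circ>\theta^{-j}G_0^\circ=0$, and $Q_j>0$.

Finally, $y_3=(1-\theta^5)(1+y_3)$ and $cv_3=(1-\theta^5)(1-v_3)$, so $h_3^\circ=(1-\theta^5)g_3^\circ<g_3^\circ$. This proves (6) when $\gamma_0=0$. When $\gamma_0>0$ we also need $2G_3^\circ>h_3^\circ$. As $c\to0$,

$$2G_3^\circ-h_3^\circ\longrightarrow 2y_3+(1-2\gamma_0)y_3^2-2\big(y_0+(1-\gamma_0)y_0^2\big).$$

The limit is positive because $y_0+y_0^2=\theta^{-4}-\theta^{-2}<y_3$.

*Choice of constants.* Take $I$ and $\Delta$ from Lemma 4. Fix $c$ so small that (6) holds and $\Lambda\Delta<|I|$, where $\Lambda=(1+c)\theta^{-5}$. By (6), we can fix $\beta>0$ with

$$1<\frac{Q_3}{h_3^\circ+\beta^2}<\frac1\delta. \tag{7}$$

Put $k_0=2/(1+\delta)$ if $\gamma_0=0$, and $k_0=2$ otherwise. Define

$$E=\beta(1+S/\theta^2),\qquad \mu=\frac{k_0\kappa}{h_0^\circ+E^2},\qquad \Delta'=\Delta+c\mu\max I.$$

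Fix $S>0$ so large that $h_0^\circ+E^2>0$ and $\Lambda\Delta'<|I|$. Since $\Lambda>1$, there is $\bar x\in\mathbb R$ with

$$\Lambda\big[\tfrac32,\tfrac32+\Delta'\big]-(\Lambda-1)\bar x\subset\operatorname{int}I. \tag{8}$$

Define $\rho>0$ by

$$\rho^3=\frac{2\delta\theta^3cv_1Q_1}{\mu^2E^2}. \tag{9}$$

Last, choose $q=\bar q+O(\sigma^4)$ so that $G^\circ(y_0,v_0)=\sigma^4\kappa\rho\bar x$.

We show that, for small $\sigma$, the following box is a trap:

$$U=\big\{|y-y_0|\le\sigma^5,\quad |t-\sigma^3E|\le\sigma^4,\quad v=v_0+\sigma^4\rho(x-\bar x),\ x\in I\big\}.$$

Consider any exact chain $(y^{(j)},t^{(j)},v^{(j)})$ from $U$, with steplengths $\alpha_j$. All estimates below are uniform over such chains as $\sigma\to0$. They also show that $G>0$ and $h>0$ at each step.

*Step 0.* We have $G=\sigma^4\kappa\rho x+O(\sigma^5)$ and $h\to h_0^\circ+E^2$. If $\gamma_0=0$, then $g=G$. If $\gamma_0>0$, then $g$ has a positive limit. In both cases $A=\sigma^4(\mu\rho x+o(1))$. Thus $\alpha_0=\sigma^4a_0$, where

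$$\delta\mu\rho x-o(1)\le a_0\le\mu\rho x+o(1). \tag{10}$$

By (5), $t^{(1)}=-\sigma(a_0E/\theta+o(1))$.

*Step 1.* Now $g\to g_1^\circ$, $G\to G_1^\circ$ and $h=\sigma^{-4}(a_0^2E^2/\theta^2+o(1))$. Thus $\alpha_1=\sigma^4a_1$, where

$$\frac{\delta\theta^2Q_1}{a_0^2E^2}-o(1)\le a_1\le\frac{\theta^2Q_1}{a_0^2E^2}+o(1).$$

With (9) and (10), this gives

$$\frac{\theta cv_1a_1}{\rho}=\frac z{2x^2}+o(1)\qquad\text{for some }z\in[1,\delta^{-3}]. \tag{11}$$

Also, $t^{(2)}=\sigma^{-1}(a_0a_1E/\theta^2+o(1))$.

*Step 2.* Since $|t^{(2)}|\to\infty$ while $y$ and $v$ stay bounded,

$$A/\sigma^6\longrightarrow\min\{2/(1+\delta),\ 2(1-\gamma_0)\}\in(1,1/\delta). \tag{12}$$

The only admissible steplength is therefore $\alpha_2=\sigma^6$. As $1-\sigma^6\lambda=-S\sigma^6$, we get $t^{(3)}=\beta\sigma^3+O(\sigma^5)$.

*Step 3.* Here $(y^{(3)},v^{(3)})\to(y_3,v_3)$ and $A\to Q_3/(h_3^\circ+\beta^2)$. By (7), $\alpha_3=1$. Hence

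$$y^{(4)}=\theta^{-1}-1,\qquad t^{(4)}=-\sigma^{-3}\beta/\theta+O(\sigma^{-1}).$$

*Step 4.* The limit (12) holds again, so $\alpha_4=\sigma^6$. Consequently,

$$y^{(5)}=y_0+O(\sigma^6),\qquad t^{(5)}=\sigma^3E+O(\sigma^5).$$

These two coordinates lie strictly inside their ranges in $U$.

*The unstable coordinate.* Subtracting the reference cycle in (5) gives

$$v^{(5)}-v_0=\Lambda\big(v^{(0)}-v_0+cv_0\alpha_0+\theta cv_1\alpha_1\big)+O(\sigma^6).$$

Write $v^{(5)}=v_0+\sigma^4\rho(x'-\bar x)$. By (11),

$$x'=\Lambda\Big(x+\frac z{2x^2}+\frac{cv_0a_0}\rho\Big)-(\Lambda-1)\bar x+o(1).$$

By Lemma 4 and (10), the expression in parentheses is within $o(1)$ of $[\frac32,\frac32+\Delta']$. So (8) gives $x'\in\operatorname{int}I$ for small $\sigma$. ∎

### 4.2 Convergence analysis for smooth components

Fix $H$ and $b$ from Proposition 5, with the corresponding $C$, $\eta$ and $s_0$. Given $\zeta^0$, fix $s>s_0$ with $s\zeta^0\in\mathcal G$. We first show that second-order data at the saddle suffice for attraction.

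**Proposition 6.** *Let Assumptions 3 and 4 hold. There is $\eta_0>0$ with the following property. Suppose that the components are $C^2$ near a stationary point $w^*\in\mathbb R^3$ of $f$, and that*

$$\|\nabla^2f(w^*)/s-H\|<\eta_0,\qquad \max_\pi\|b_\pi/s-b\|<\eta_0. \tag{13}$$

*Then $w^*$ is a nondegenerate strict saddle. For all large $m$, the algorithm started with stepsize $\zeta=\zeta^0\theta^m$ at any point of $w^*+\zeta C$ converges to $w^*$, for every sequence of permutations.*

*For every $P\ge2$, condition (13) can be satisfied by quadratic components.*

*Proof.* For small $\eta_0$, the Hessian has the same inertia as $H$, and Lemma 1 gives (2) for some $\omega>0$. Apply Proposition 3 at $k=0$.

For the last assertion, take $w^*=0$, $f_p=0$ for $p\ge3$, and

$$f_{1,2}(w)=\frac s4w^THw\pm\Big(\frac sK\,b^Tw-\frac K2\|w\|^2\Big). \tag{14}$$

Then $\nabla^2f=sH$ and

$$b_\pi=sb\pm\frac{s^2}{2K}Hb,$$

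with the plus sign when component 1 precedes component 2. So (13) holds for large $K$. ∎

We can now prove the main result. To bring distant points into the attracted set, we use a collapsing gradient step as in [7, Remark 6]. Our target is an open set, so the collapse need not be exact.

**Proposition 7.** *Fix CMA or NMCMA, with parameters satisfying Assumptions 3 and 4. Let $P\ge2$ and let $W\subset\mathbb R^3$ be bounded. There are $C^\infty$ functions $\bar f_1,\dots,\bar f_P$ and $\nu>0$ such that every problem with $C^2$ components and*

$$\max_p\|f_p-\bar f_p\|_{C^2(\mathbb R^3)}<\nu$$

*satisfies Assumptions 1 and 2 and has a nondegenerate strict saddle $w^*$ with the following property. For every $w^0\in W$, every initial stepsize within $\nu$ of $\zeta^0$, and every sequence of permutations,*

$$\|w^k-w^*\|=\Theta(\theta^k).$$

*Proof.* All balls below are closed. After a translation, $W\subset B(o,D)$ with $\|o\|>D+3$. Put $\bar f_p=0$ for $p\ge3$. On $B(0,1)$, define $\bar f_1,\bar f_2$ by (14) with $K$ large.

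A perturbation of size $\nu$ has a nondegenerate saddle $w^*=O(\nu)$. If the initial stepsize is also perturbed, adjust $s$ to keep their product fixed. By the uniformity in Lemma 1, (2) holds with a common $\omega$ for all small $\nu$. So Proposition 3 provides a common $\bar\zeta$.

Choose a ball $B(\bar u,2\epsilon)\subset C$. A plain epoch moves a point of $w^*+\zeta C$ by $O(\zeta^2)$. For small $\zeta$, therefore, $M$ plain epochs from $w^*+\zeta B(\bar u,\epsilon)$ stay in $w^*+\zeta C\subset B(0,1)$. Fix $\hat\zeta=\zeta^0\theta^m<\bar\zeta/2$ so small that this holds for all $\zeta\le2\hat\zeta$. Our target is $\hat w=\hat\zeta\bar u$.

Let $n_1=-n_2$ be unit vectors and put $o_p=o+Tn_p$. For large $T$, the balls

$$B(0,1),\qquad B_0=B(o,D+1),\qquad B_{p,k}=B\big(o+\theta^{k-m}Tn_p,\ \theta^{k-m}(D+1)\big),$$

with $p=1,2$ and $0\le k\le m$, are pairwise disjoint. Define the first two components on them as follows.

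- On $B_0$, let $\bar f_p(w)=\|w-o_p\|^2/(2\hat\zeta)$.
- On $B_{p,k}$ with $k<m$, let both equal a constant larger than $\max_{B_0}(\bar f_1+\bar f_2)$.
- On $B_{p,m}$, let both be affine with gradient $(o_p-\hat w)/\hat\zeta$.

Join these pieces to $\|w\|^2$ by smooth cutoffs with disjoint compact supports. Assumptions 1 and 2 hold, and they persist under the stated perturbations.

Consider first the unperturbed problem. Start an epoch at $w^0\in W$ with stepsize $\zeta^0\theta^k$, and let $p$ be whichever of $1,2$ comes first. The step on component $p$ lands in the interior of $B_{p,k}$.

If $k<m$, the epoch ends there, with a value above $f(w^0)$. Both algorithms then cut and remain at $w^0$.

If $k=m$, the step on $p$ lands at $o_p$, and the step on the other component lands at $\hat w$. Since $\min_{B_0}f\to\infty$ as $T\to\infty$, the watchdog accepts $\hat w$ for large $T$. During the next $M$ iterations the reference value is still $f(w^0)$. For large $T$ these are therefore plain epochs without cuts, and (3) holds at iteration $m+M+1$.

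Only finitely many iterations are involved. The inequalities used are strict, uniformly in $w^0\in B(o,D)$ and in the permutations. For small $\nu$, a perturbed run thus also rejects the first $m$ epochs and accepts the next $M+1$. Its iterate $w^{m+1}$ lies in $w^*+\zeta^{m+1}B(\bar u,\epsilon)$, so (3) again holds at iteration $m+M+1$. Proposition 3 completes the proof. ∎

### 4.3 Convergence analysis under Lipschitz smoothness

Assumption 4 excludes $\theta=\delta=1/2$. However, Assumption 2 does not require the components to have Hessians. The bias can then depend on $u$, which permits a simpler trap.

**Proposition 8.** *Fix CMA or NMCMA, with parameters satisfying Assumption 3. Let $P\ge2$ and let $W\subset\mathbb R^3$ be bounded. There is a problem satisfying Assumptions 1 and 2, with $f\in C^\infty$, that has a nondegenerate strict saddle $w^*$ with the following property. For every $w^0\in W$, every initial stepsize near $\zeta^0$, and every sequence of permutations, $\|w^k-w^*\|=\Theta(\theta^k)$.*

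*Proof.* For small $\sigma\in\mathcal G$, consider the model

$$H=\operatorname{diag}(1,\sigma^{-6},-1),\qquad e(u)=H_+u-b,$$

where $H_+=\operatorname{diag}(1,\sigma^{-6},1)$ and $b=(1,\theta\beta\sigma^3/(1-\theta),\sigma)$. An exact step gives $\theta e'=e-\alpha H_+e+(1-\theta)b$.

Put $y=\theta^{-2}-1$ and

$$Q=\min\{2(y+y^2)/(1+\delta),\ 2y+2(1-\gamma_0)y^2\}>y^2.$$

Choose $\beta>0$ with $1<Q/(y^2+\beta^2)<1/\delta$. Let $U=\{\|e-\bar e\|\le\sigma^4\}$, where $\bar e=(y,\beta\sigma^3,\sigma y)$.

On $U$ we have $A\to Q/(y^2+\beta^2)$, so the first steplength is $1$. It leads to

$$e=\big(\theta^{-1}-1,\ -\sigma^{-3}(\beta/\theta+o(1)),\ \sigma(\theta^{-1}-1)\big).$$

As in (12), the second steplength is $\sigma^6$, and it leads to $\bar e+O(\sigma^6)$. So $U$ is a trap of period two.

Put $J_0=[\theta^{1/5},\theta^{-1/5}]$. For small $\sigma$, Lemma 2 lets us choose $C$ so that

$$u_3\in J:=\sigma\theta^{-1}J_0\cup\sigma\theta^{-2}J_0\qquad\text{on }C.$$

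Let $\chi=\sigma\theta^{-j-1/2}$, with $j$ an integer so large that $J\pm\chi\subset\pm\chi J_0$. The dilates of $\sigma J_0$, $\chi J_0$ and $-\chi J_0$ by powers of $\theta$ are pairwise disjoint. Interpolating linearly between them gives a Lipschitz function $\Gamma:\mathbb R\to\mathbb R$ such that $\Gamma(\theta z)=\theta\Gamma(z)$ for all $z$, and

$$\Gamma(z)=0,\qquad \Gamma(z\pm\chi)=\chi/2\pm(2z-\sigma)\qquad(z\in J).$$

Fix $s>s_0$ for this model, with $s\zeta^0\in\mathcal G$. Define separable components by (14) in the first two coordinates. In the third, use

$$-\frac s4w_3^2\pm\int_0^{w_3}\big(\chi+s\zeta^0\,\Gamma(z/\zeta^0)\big)\,dz.$$

Their gradients are Lipschitz, and their sum is $\frac s2w^THw$.

For $\zeta=\zeta^0\theta^i$, the first nonzero inner step moves $w_3=\zeta u_3$ to $\zeta(u_3\mp\chi)+O(\zeta^2)$. Here the upper sign applies when component 1 comes first. Hence, on $C$,

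$$-\frac{d_3}{s\zeta}=-u_3\pm\Big(\frac\chi2+\Gamma(u_3)-\Gamma(u_3\mp\chi)\Big)+O(\zeta)=u_3-\sigma+O(\zeta).$$

Thus (2) holds for large $K$. Since $\Gamma$ is Lipschitz, (2) persists for the same components when the initial stepsize changes slightly and $s$ is adjusted as before.

Now extend the components as in Proposition 7. Their nonsmooth parts cancel, so $f$ is $C^\infty$. The rest of that proof applies unchanged. ∎

## 5 Comparison with uncontrolled and full batch methods

On the quadratic problem (14), the attraction requires both the mini-batch direction and the control.

**Proposition 9.** *Consider (14), with the model of Proposition 5.*

*(i) Fix the permutations and any sequences $\alpha^k\ge0$ and $0<\zeta^k\le sc/K^2$. The starting points from which $w^{k+1}=w^k+\alpha^kd^k$ converges to the saddle lie in a plane.*

*(ii) If CMA or NMCMA is run with $d^k=-\nabla f(w^k)$, it can converge to the saddle only when $w_3^0=0$.*

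*Proof.* A direct calculation gives

$$d_3^k=\big(sc-\zeta^k(K^2-s^2c^2/4)\big)w_3^k+\zeta^k(b_{\pi^k})_3.$$

In case (i), the coefficient of $w_3^k$ is nonnegative. The distance between the third coordinates of two runs therefore never decreases, and at most one value of $w_3^0$ leads to the saddle. In case (ii), $w_3^{k+1}=(1+\alpha^ksc)w_3^k$. ∎

Part (i) covers plain IG and RR, as well as RR with preset extrapolation steps as in [14]. It also shows that the steps $\alpha^k$ are not eventually periodic for almost every starting point in $\zeta C$, when $\zeta$ is small and the permutations are fixed. Indeed, the grid carries only countably many eventually periodic sequences, and each accounts for at most a plane.

Finally, the two values of $b_\pi$ in (14) have different third components, and their mean has third component $sq\ne0$. So both the noise and the bias of reshuffling act in the unstable direction, and the linesearch compensates for both.

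## 6 Conclusions

The control that makes CMA and NMCMA converge can also stabilize a nondegenerate saddle. Under Assumptions 3 and 4, this happens on an open set of problems, starting points and initial stepsizes, whatever the order of the components. For these parameters there can be no saddle avoidance theorem, even for generic problems.

Our instances are very ill-conditioned, and we make no claim about how often the effect occurs in training. We do not know whether it occurs with $C^2$ components on an open set of problems when $\theta=\delta=1/2$, or when $\log\theta/\log\delta$ is irrational.

## 7 Appendix

**Proof of Lemma 1.** All inner points are $w^*+O(\zeta)$. So $\nabla f_{\pi_i}(\tilde w_{i-1})=\nabla f_{\pi_i}(w^*)+O(\zeta)$, and

$$\tilde w_{j-1}-w^*=\zeta\Big(u-\sum_{i<j}\nabla f_{\pi_i}(w^*)\Big)+O(\zeta^2).$$

Expand $\nabla f_{\pi_j}(\tilde w_{j-1})$ to first order at $w^*$, with remainder $O(\zeta\,\mathrm{osc}_\zeta)$. Sum over $j$ and use $\sum_p\nabla f_p(w^*)=0$. ∎

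**Proof of Lemma 4.** The function $F(x)=x+1/(2x^2)$ is convex on $(0,\infty)$ and has minimum $3/2$. This gives the lower bound.

Put $\ell=4\theta^5/3$ and choose $t>1$ with $4(t^4-t)=\ell^2$. The roots $x_-<x_+$ of $x^2-2t^2x+t$ are positive and differ by $\ell$. The identity

$$(x^2-2t^2x+t)(2x+1/t)=2x^2\big(F(x)-2t^2+1/(2t)\big)$$

shows that

$$F(x_\pm)-\frac32=\frac{(t-1)(2t+1)^2}{2t}=\frac{(2+1/t)^2}{8(t^2+t+1)}\,\ell^2\le\frac38\ell^2.$$

Take $I=[x_-/\delta,\,x_+/\delta]$. For $x\in I$ and $z\le\delta^{-3}$, convexity gives

$$x+\frac z{2x^2}\le\frac{F(\delta x)}\delta\le\frac32+\Delta,\qquad \Delta=\frac1\delta\Big(\frac32(1-\delta)+\frac23\theta^{10}\Big).$$

By Assumption 4, $\Delta<4\theta^{10}/(3\delta)=\theta^5|I|$. ∎
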